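\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,float,fullpage}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[Sparse regression without a condition number]{Sparse regression without a condition number for positively dependent Gaussian and log-concave predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the regression $y=X\beta+u$, where $X\in\R^{n\times p}$ has highly correlated columns, $\beta$ is any $s$-sparse vector, and $u$ is Gaussian noise of variance $\sigma^2$. Suppose that the rows of $X$ are i.i.d.\ Gaussian with nonnegative partial correlations, or more generally with a walk-summable covariance. We show that a polynomial-time algorithm which exchanges two columns at a time attains prediction error $O(\sigma^2 s\log(ep/s)/n)$ as soon as $n\ge Cs\log(ep/s)$. This rate is minimax over the class. The covariance is unknown, and the bound does not depend on its condition number, its graph, or the number of clusters among the columns. If $q$ unknown factors are added to the design, the leading $s$ becomes $s+q$ and the exponent of $p$ in the running time becomes $O(q+1)$. For non-Gaussian rows with a log-concave, totally positive (MTP$_2$) density, we prove a slower in-sample rate, proportional to $s^3\sqrt{\log p/n}$, which is again free of the condition number.
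\end{abstract}

\maketitle

\section{Introduction}

The problem studied in this paper is to
\begin{equation}\label{prob}
\text{estimate $\beta$ from } y=X\beta+u,
\end{equation}
where $X$ is a known $n\times p$ matrix, $u$ is noise, and $\beta$ has at most $s$ non-zero entries. If $u$ is Gaussian with variance $\sigma^2$, a search over all supports has prediction error $O(\sigma^2s\log(ep/s)/n)$ for every $X$ \cite{RWY}. The corresponding guarantees for the Lasso \cite{BRT}, forward selection \cite{DK} and local search \cite{SSZ,VB,AS} deteriorate with a restricted condition number of $X$. For algorithms that must return a sparse fit on an arbitrary design, this loss is unavoidable under a version of the small-set expansion hypothesis \cite{LMW}. One therefore wants to know which of the highly correlated designs met in practice are tractable.

Ghorbani and Y{\i}lmaz \cite{GY}, motivated by stock prices, considered columns that lie in $q$ tight clusters. Their clustering removal algorithm (CRA) projects out the cluster centroids and renormalizes the columns. Its analysis requires that the centroids be known, that $q<n$, and that no dependence remain once the centroids are removed. They asked whether this rigid structure can be relaxed. In a stock market there are sectors within sectors, overlapping supply chains, and many pairs of nearly identical securities, and no projection of small rank removes all of them. These sources of correlation do have something in common: they make prices move together. A standard model of this is total positivity (MTP$_2$), which for Gaussian data says that all partial correlations are nonnegative. See \cite{ARU} for its use with stock returns.

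We show that, for Gaussian designs, this sign condition alone makes \eqref{prob} solvable in polynomial time at the rate of exhaustive search. No condition is placed on the signs or the support of $\beta$. The result holds for the larger class of walk-summable covariances, which allows any number of unknown clusters, of any radii, nested to any depth.

To our knowledge, no polynomial-time method using $\mathrm{poly}(s,\log p)$ observations was known for this class. The closest earlier work is that of Kelner, Koehler, Meka and Moitra \cite{KKMM}, who learn walk-summable graphical models without a condition number. There the response must itself be a variable of the walk-summable model. This fails even for the sum of three independent predictors and a little noise. Kelner, Koehler, Meka and Rohatgi treat arbitrary $\beta$ when the graph of the design is known and has small treewidth \cite{KKMR21}, when the covariance has few outlying eigenvalues \cite{KKMR23}, and when it is diagonal plus low rank \cite{KKMR24}. Our class has unbounded treewidth, and a constant fraction of the eigenvalues may be arbitrarily small. Chandrasekaran, Meka and Stavropoulos \cite{CMS} allow any design, but they need a random support and obtain a rate of order $n^{-1/2}$.

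Our method rests on one observation. A sparse combination of correlated columns can be far shorter than its terms, and then no single column is noticeably correlated with it. Under positive dependence, however, all such cancellation is accounted for by \emph{pairs} of columns. For Gaussian data this follows from a trace identity, which for electrical networks is Foster's theorem \cite{Foster}. So where CRA subtracts a known centroid from each column, we let each column be paired with another one, and the response chooses the pairs.

Section~\ref{notations} contains the background, and Section~\ref{alg} gives the assumptions and the algorithm. In Section~\ref{theory} we prove that the algorithm competes with the best subset for every response (Theorem~\ref{det}) and deduce the statistical guarantees (Theorem~\ref{main}). Section~\ref{logconcave} shows, by a different argument, that pairs also account for cancellation under every log-concave MTP$_2$ distribution.

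\section{Notations and Background}\label{notations}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For $\Sigma\succ0$ we put $\|v\|_\Sigma^2=v^T\Sigma v$. The $j$th column of $X$ is $X_j$. For $J\subseteq[p]$, the matrix $X_J$ consists of the columns indexed by $J$, and $\Pi_J$ is the orthogonal projection onto their span. We set
\[
f(J):=\|y-\Pi_Jy\|^2,
\]
and $\beta^J\in\R^p$ denotes the least squares vector supported on $J$. Submatrices of a square matrix are written $M_{IJ}$. The letters $c,C$ denote positive absolute constants. Running times count arithmetic operations.

\subsection{Positive dependence}

A density $g$ on $\R^p$ is MTP$_2$ if $g(a)g(b)\le g(a\wedge b)g(a\vee b)$ for all $a,b$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. The density of $N(0,\Omega)$ is MTP$_2$ exactly when the off-diagonal entries of $\Omega^{-1}$ are nonpositive \cite{KR}.

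\begin{defn}
A matrix $\Omega\succ0$ is a \emph{walk-summable covariance} if $\Omega^{-1}=BB^T$ for a matrix $B$ with at most two non-zero entries in each column.
\end{defn}

This is one of several equivalent definitions \cite{MJW,BCPT}. The next lemma collects known facts, and we include its short proof.

\begin{lem}\label{ws}
Let $\Omega\succ0$ and $\Theta=\Omega^{-1}$.
\begin{enumerate}[(i)]
\item If $\Theta_{ij}\le0$ for all $i\ne j$, then $\Omega$ is walk-summable.
\item If $\Omega$ is walk-summable, so is every principal submatrix of $\Omega$.
\item If $\Omega$ is walk-summable, then $\Theta\preceq2\diag(\Theta)$. Hence $\sum_jv_j^2/\Theta_{jj}\le2\|v\|_\Omega^2$ for all $v$.
\end{enumerate}
\end{lem}

\begin{proof}
In (i), $\Theta$ is an M-matrix, so $\Omega$ has nonnegative entries and $w=\Omega\mathbf 1$ is positive. Since $\Theta w=\mathbf 1$,
\[
z^T\Theta z=\sum_i\frac{z_i^2}{w_i}+\sum_{i<j}|\Theta_{ij}|w_iw_j\Big(\frac{z_i}{w_i}-\frac{z_j}{w_j}\Big)^2 .
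\]
For (ii) it suffices to delete one index $i$. The inverse of the remaining submatrix has the quadratic form $\min_{z_i}\|B^Tz\|^2$. The squares that involve $z_i$ have the form $(a_ez_i+\ell_e)^2$, where $\ell_e$ is a multiple of one other coordinate. By Lagrange's identity,
\[
\min_{z_i}\sum_e(a_ez_i+\ell_e)^2=\frac{\sum_{e<e'}(a_e\ell_{e'}-a_{e'}\ell_e)^2}{\sum_ea_e^2},
\]
and each square on the right involves at most two coordinates. For (iii), sum the inequalities $bb^T\preceq2\diag(bb^T)$ over the columns $b$ of $B$, and then invert.
\end{proof}

By (i), the class contains the Gaussian free field on every weighted graph. It is also closed under appending a variable $az_i+\rho\xi$, where $\xi$ is an independent standard Gaussian and $\rho>0$, because this adds one square in two variables to the form $z^T\Theta z$. Repeating this step builds any number of nested clusters with any radii. By (ii), their centers need not be observed.

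\subsection{Two results on matrices}

\begin{thm}[{\cite[Corollary 5.35]{Ver}}]\label{gauss}
Let $G$ be an $N\times K$ matrix with independent $N(0,1)$ entries, $N\ge K$. With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $\sqrt K+t$ of $\sqrt N$.
\end{thm}

\begin{thm}[\cite{GS}]\label{css}
Let $A$ and $A'$ be matrices of the same size, with $A'$ of rank at most $q$, and let $\ell\ge q\ge1$. There is a set of at most $\ell$ columns of $A$ such that the orthogonal projection $\Pi$ onto their span satisfies
\[
\|A-\Pi A\|_F^2\le\frac{\ell+1}{\ell+1-q}\,\|A-A'\|_F^2 .
\]
\end{thm}

\section{Assumptions and the Algorithm}\label{alg}

Fix integers $1\le s\le p$ and $q\ge0$, and a number $\alpha\ge1$. Here $q$ counts unknown global factors, and the basic case is $q=0$. Put
\begin{equation}\label{params}
r=6q+2,\qquad k=\lceil2400\,\alpha^2(s+q)\rceil,\qquad K=\min(k+s,p),\qquad \kappa=\frac{q+1}{8\alpha(s+q)}.
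\end{equation}
Note that $\kappa\le1/8$. We have not tried to optimize the constants. The algorithm is analyzed under the following deterministic condition.

\begin{assumption}\label{a1}
There are a walk-summable covariance $\Sigma_0$ and a matrix $W\in\R^{p\times q}$ such that, with $\Sigma=\Sigma_0+WW^T$,
\[
\|v\|_\Sigma^2\le\|Xv\|^2\le\alpha\|v\|_\Sigma^2\qquad\text{for all $K$-sparse }v.
\]
\end{assumption}

The number $\alpha$ measures how well $X^TX$ approximates $\Sigma$. It says nothing about the conditioning of either matrix. We will see that $\alpha=9$ works with high probability in the following model.

\begin{assumption}\label{a2}
$X=F\Lambda+Z$, where the rows of $Z$ are independent $N(0,\Omega)$ vectors and $\Omega$ is a walk-summable covariance. The matrix $F\in\R^{n\times q}$ is independent of $Z$, and $\Lambda\in\R^{q\times p}$ is arbitrary.
\end{assumption}

\begin{algorithm}[H]
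\caption{Block Exchange Algorithm (BEA)}
\begin{description}
\item[Input] $X$, $y$, the parameters \eqref{params}, and an accuracy $\varepsilon\in(0,1)$.
\item[Step 1] If $p\le k$, return $\beta^{[p]}$. Otherwise let $T$ be any set of $k$ indices.
\item[Step 2] Delete $r$ indices from $T$, one at a time, each time increasing $f(T)$ as little as possible.
\item[Step 3] Add to $T$ the set $U\subseteq[p]\setminus T$ of size $r$ that minimizes $f(T\cup U)$.
\item[Step 4] After $\lceil(2/\kappa)\log(1/\varepsilon)\rceil$ rounds of Steps 2 and 3, return $\hat\beta:=\beta^T$.
\end{description}
\end{algorithm}

BEA uses no knowledge of $\Sigma_0$, $W$, or any clusters. A round solves at most $rk+p^r$ least squares problems with at most $k$ columns each. When $q=0$, the algorithm exchanges two columns per round, for $O(\alpha s\log(2/\varepsilon))$ rounds.

\section{Theoretical Recovery Guarantees for BEA}\label{theory}

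As in other analyses of local search \cite{SSZ,AS}, we compare the gain from Step 3 with the loss from Step 2. The new point is that both can be bounded without the eigenvalues of $\Sigma$. In the next two propositions, Assumption~\ref{a1} holds, $y\in\R^n$ is arbitrary, and $\beta$ is any vector with support $S$ of size at most $s$. By Assumption~\ref{a1}, any $K$ columns of $X$ are linearly independent.

\begin{prop}\label{forward}
For every $J$ with $|J|\le k$ there is a set $U\subseteq S\setminus J$ with $|U|\le r$ and
\[
f(J)-f(J\cup U)\ge\kappa\,\big(f(J)-f(J\cup S)\big).
\]
\end{prop}

\begin{proof}
Put $S'=S\setminus J$, $I=J\cup S$ and $d=\Pi_Iy-\Pi_Jy$, so that $\|d\|^2=f(J)-f(I)$. We may assume $d\neq0$.

We first write $d$ in terms of pairs. Let $\Theta=((\Sigma_0)_{II})^{-1}$. By Lemma~\ref{ws}(ii), $\Theta$ has a factor with $2$-sparse columns. Keeping the rows indexed by $S'$ gives $\Theta_{S'S'}=BB^T$, where $B$ has $2$-sparse columns. Let $\Gamma=(BB^T)^{-1}$. Then
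\begin{equation}\label{foster}
\tr(B^T\Gamma B)=|S'|\le s .
\end{equation}
For $b\in\R^{S'}$, let $Lb\in\R^p$ minimize $\|v\|_{\Sigma_0}$ among the vectors $v$ supported on $I$ with $v_{S'}=b$. The map $L$ is linear, and $\|Lb\|_{\Sigma_0}^2=b^T\Gamma b$ by the Schur complement formula. Define
\[
A:=(\Id-\Pi_J)X_{S'}B=(\Id-\Pi_J)XLB .
\]
Write $d=Xh$ with $h$ supported on $I$, and put $z=B^T\Gamma h_{S'}$. Then $Bz=h_{S'}$. Since $\Pi_Jd=0$, we obtain
\begin{equation}\label{rep}
d=Az,\qquad \|z\|^2=h_{S'}^T\Gamma h_{S'}\le\|h\|_{\Sigma_0}^2\le\|d\|^2 .
\end{equation}

Next we deal with the factors. Let $P$ be the orthogonal projection onto the row space of $W^TLB$. It has rank at most $q$. The columns of $LB(\Id-P)$ are supported on $I$ and are annihilated by $W^T$. Assumption~\ref{a1} and \eqref{foster} therefore give
\[
\|A-AP\|_F^2\le\alpha\tr\big((\Id-P)B^T\Gamma B(\Id-P)\big)\le\alpha s .
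\]
By Theorem~\ref{css} with $\ell=2q$, at most $2q$ columns of $A$ span a subspace $V_0$ such that the squared distances from the columns of $A$ to $V_0$ sum to at most $2\alpha s$. If $q=0$, this holds with $V_0=\{0\}$.

Now enlarge $V_0$ greedily. Given $V_l$, let $d_l$ be the component of $d$ orthogonal to $V_l$, and let $a_e$ be the component of the $e$th column of $A$ orthogonal to $V_l$. Then $\sum_e\|a_e\|^2\le2\alpha s$. Form $V_{l+1}$ by adding the column that maximizes $\Delta_l:=\|d_l\|^2-\|d_{l+1}\|^2$. This choice gives $\langle d_l,a_e\rangle^2\le\Delta_l\|a_e\|^2$ for every $e$. By \eqref{rep} and the Cauchy--Schwarz inequality,
\[
\|d_l\|^2=\sum_ez_e\langle d_l,a_e\rangle\le\|d\|\sqrt{2\alpha s\,\Delta_l}.
\]
Hence $\Delta_l\ge\|d\|^2/(8\alpha s)$ as long as $\|d_l\|^2\ge\|d\|^2/2$. The projection of $d$ onto $V_{q+1}$ thus has squared norm at least
\[
\min\Big(\frac12,\frac{q+1}{8\alpha s}\Big)\|d\|^2\ge\kappa\|d\|^2 .
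\]

We have chosen at most $3q+1$ columns of $A$. Let $U$ be the union of the supports of the corresponding columns of $B$, so that $|U|\le r$. The range $V$ of $(\Id-\Pi_J)X_U$ contains $V_{q+1}$ and lies in the range of $\Pi_I-\Pi_J$. So $y$ and $d$ have the same projection onto $V$. The squared norm of this projection is $f(J)-f(J\cup U)$, and it is at least $\kappa\|d\|^2$.
\end{proof}

We turn to the deletions.

\begin{prop}\label{backward}
If $5s+4q<|J|\le k$, there is an $i\in J$ with
\[
f(J\setminus\{i\})-f(J)\le\frac{4\alpha\,\|X(\beta-\beta^J)\|^2}{|J|-5s-4q}.
\]
\end{prop}

\begin{proof}
Put $I=J\cup S$, $\Theta=((\Sigma_0)_{II})^{-1}$, $\Psi=(\Sigma_{JJ})^{-1}$ and $h=\beta-\beta^J$. By Lemma~\ref{ws}(ii) and (iii),
\begin{equation}\label{coords}
\sum_{i\in I}h_i^2/\Theta_{ii}\le2\|h\|_{\Sigma_0}^2\le2\|Xh\|^2 .
\end{equation}

We claim that $\Psi_{ii}\ge\Theta_{ii}/2$ for most $i\in J$. We have $\Theta_{JJ}\succeq((\Sigma_0)_{JJ})^{-1}\succeq\Psi\succ0$. The first difference has rank at most $s$ by the Schur complement formula, and the second has rank at most $q$ by the Woodbury formula. Let
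\[
D=\diag(\Theta_{JJ}),\qquad M=D^{-1/2}(\Theta_{JJ}-\Psi)D^{-1/2}.
\]
Then $M$ has rank at most $s+q$, and $0\preceq M\preceq2\,\Id$ by Lemma~\ref{ws}(iii). So $\tr M\le2(s+q)$, and at most $4(s+q)$ diagonal entries of $M$ exceed $1/2$. It follows that at least $|J|-5s-4q$ indices $i\in J\setminus S$ satisfy $\Psi_{ii}\ge\Theta_{ii}/2$.

For each such index $\beta^J_i=-h_i$, and therefore
\[
f(J\setminus\{i\})-f(J)=h_i^2\min\big\{\|Xv\|^2:\ \mathrm{supp}(v)\subseteq J,\ v_i=1\big\}\le\frac{\alpha h_i^2}{\Psi_{ii}}\le\frac{2\alpha h_i^2}{\Theta_{ii}} .
\]
Averaging over these indices and using \eqref{coords} finishes the proof.
\end{proof}

The two propositions show that $O(\alpha^2(s+q))$ columns chosen by BEA fit any response essentially as well as the best $s$ columns.

\begin{thm}\label{det}
Suppose that Assumption~\ref{a1} holds. For every $y\in\R^n$ and $\varepsilon\in(0,1)$, BEA returns a $k$-sparse vector $\hat\beta$ with
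\[
\|y-X\hat\beta\|^2\le\min_{\beta\ s\text{-sparse}}\|y-X\beta\|^2+\varepsilon\|y\|^2 .
\]
\end{thm}

\begin{proof}
The case $p\le k$ is clear. Otherwise fix an $s$-sparse $\beta$ with support $S$, and put $\mathcal E(J)=f(J)-\|y-X\beta\|^2$. Consider a round that starts at $T$, reaches $T^-$ after Step 2, and ends at $T^+$. Step 3 may restore the deleted indices, so $\mathcal E(T^+)\le\mathcal E(T)$. Initially $\mathcal E(T)\le\|y\|^2$. It therefore suffices to prove that
\begin{equation}\label{contract}
\mathcal E(T^+)\le(1-\kappa/2)\,\mathcal E(T)\qquad\text{whenever }\mathcal E(T)\ge0 .
\end{equation}

Let $h=\beta-\beta^{T^-}$ and $d=\Pi_{T^-\cup S}\,y-\Pi_{T^-}y$. By Pythagoras' theorem, $\mathcal E(T^-)=\|d\|^2-\|d-Xh\|^2$. Since $\mathcal E(T^-)\ge\mathcal E(T)\ge0$, we get
\begin{equation}\label{dh}
\|d\|^2\ge\mathcal E(T),\qquad\|Xh\|\le2\|d\| .
\end{equation}

Let $\Delta=f(T^-)-f(T)$ be the loss in Step 2. For each intermediate set $J$, with $T^-\subseteq J\subseteq T$, we have $\|X(\beta^J-\beta^{T^-})\|^2=f(T^-)-f(J)\le\Delta$. Hence $\|X(\beta-\beta^J)\|\le\|Xh\|+\sqrt\Delta$. Applying Proposition~\ref{backward} to each of the $r$ deletions gives
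\[
\Delta\le\theta\big(\|Xh\|+\sqrt\Delta\big)^2,\qquad\theta:=\frac{4\alpha r}{k-r-5s-4q}.
\]
Because $r\le6(q+1)$ and $r+5s+4q\le10(s+q)$,
\[
\theta\le\frac{24(q+1)}{2390\,\alpha(s+q)}\le\frac\kappa{12}\le\frac1{96}.
\]
Solving for $\Delta$ and using \eqref{dh},
\[
\Delta\le\frac{\theta}{(1-\sqrt\theta)^2}\|Xh\|^2\le\frac\kappa8\|Xh\|^2\le\frac\kappa2\|d\|^2 .
\]
On the other hand, Proposition~\ref{forward} gives $f(T^-)-f(T^+)\ge\kappa\|d\|^2$, since the set $U$ found there can be padded to size $r$. Thus $f(T)-f(T^+)\ge\frac\kappa2\|d\|^2\ge\frac\kappa2\mathcal E(T)$, which is \eqref{contract}.
\end{proof}

It remains to check Assumption~\ref{a1} for random designs.

\begin{prop}\label{verify}
Suppose that Assumption~\ref{a2} holds and that $n\ge C(s+q)\log(ep/s)$. With probability at least $1-2e^{-cn}$, Assumption~\ref{a1} holds with $\alpha=9$ and $\Sigma_0=\frac{n-q}4\,\Omega$.
\end{prop}

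\begin{proof}
Condition on $F$, and let $Q$ be the orthogonal projection onto a $q$-dimensional subspace that contains its range. Then
\begin{equation}\label{split}
\|Xv\|^2=\|(\Id-Q)Xv\|^2+\|QXv\|^2 .
\end{equation}
The last term equals $\|W^Tv\|^2$ for some $W\in\R^{p\times q}$. Put $N=n-q$. In an orthonormal basis of the range of $\Id-Q$, the matrix $(\Id-Q)X=(\Id-Q)Z$ becomes a matrix $\tilde Z$ with $N$ independent $N(0,\Omega)$ rows. Since $s\le K=O(s+q)$, a large enough $C$ ensures $N\ge n/2$ and $N\ge64K\log(ep/K)$. Apply Theorem~\ref{gauss} with $t=\sqrt N/4$ to $\tilde Z_I\Omega_{II}^{-1/2}$, for each of the at most $(ep/K)^K$ sets $I$ of size $K$. With probability at least $1-2e^{-N/64}$,
\[
\tfrac N4\|v\|_\Omega^2\le\|\tilde Zv\|^2\le\tfrac{9N}4\|v\|_\Omega^2\qquad\text{for all $K$-sparse }v .
\]
Substituting this into \eqref{split} proves the claim.
\end{proof}

We can now state the main result. Let $\omega_j^2=1/(\Omega^{-1})_{jj}$ be the variance of the $j$th coordinate of $N(0,\Omega)$ given the others.

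\begin{thm}\label{main}
Consider Problem~\eqref{prob} under Assumption~\ref{a2}, with $n\ge C(s+q)\log(ep/s)$. Let $\hat\beta$ be the output of BEA with $\alpha=9$. With probability at least $1-2e^{-cn}$ over $X$, the following hold for all $s$-sparse $\beta$.
\begin{enumerate}[(i)]
\item For every noise vector $u$,
\[
\|X(\hat\beta-\beta)\|\le2\|u\|+\sqrt\varepsilon\,\|y\| .
\]
\item If $u\sim N(0,\sigma^2\Id)$ is independent of $X$, then with probability at least $1-e^{-t}$ over $u$,
\[
\frac1n\|X(\hat\beta-\beta)\|^2\le C\sigma^2\,\frac{(s+q)\log(ep/s)+t}{n}+\frac{2\varepsilon\|y\|^2}n .
\]
\item In both cases,
\[
\sum_j\omega_j^2(\hat\beta_j-\beta_j)^2\le2\|\hat\beta-\beta\|_\Omega^2\le\frac{16}n\|X(\hat\beta-\beta)\|^2 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Work on the event of Proposition~\ref{verify}. The vector $h=\hat\beta-\beta$ is $K$-sparse, and Theorem~\ref{det} gives
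\[
\|u-Xh\|^2\le\|u\|^2+\varepsilon\|y\|^2 .
\]
Part (i) follows from the triangle inequality.

For (ii), let $\xi=\max_{|I|=K}\|\Pi_Iu\|$. Expanding the square gives $\|Xh\|^2\le2\xi\|Xh\|+\varepsilon\|y\|^2$, and so $\|Xh\|^2\le4\xi^2+2\varepsilon\|y\|^2$. By Gaussian concentration and a union bound,
\[
\xi\le\sigma\Big(\sqrt K+\sqrt{2K\log(ep/K)+2t}\Big)
\]
with probability at least $1-e^{-t}$.

Part (iii) follows from Lemma~\ref{ws}(iii) and $\|Xh\|^2\ge\frac{n-q}4\|h\|_\Omega^2\ge\frac n8\|h\|_\Omega^2$.
\end{proof}

\begin{remark}
Any $\varepsilon\le\sigma^2/\|y\|^2$ makes the last term in (ii) negligible, and the running time is logarithmic in $1/\varepsilon$. For $q\le s$ the resulting rate is $\sigma^2s\log(ep/s)/n$. No estimator does better over the class, which contains $\Omega=\Id$ \cite{RWY}. For $q=0$, part (iii) gives the same rate for prediction on a new observation. If $u=0$ and $16\varepsilon\|y\|^2<n\min_{\beta_j\ne0}\omega_j^2\beta_j^2$, then (i) and (iii) force the selected set to contain the support of $\beta$, and $\hat\beta=\beta$.
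\end{remark}

\begin{remark}
If the range of $F$ is known, we can first project it out, as CRA does. Theorem~\ref{main} then applies with no factors and $n-q$ observations. So pairs suffice whenever $n-q\ge Cs\log(ep/s)$. This is the sample size in \cite{GY}, but the columns may now remain arbitrarily highly correlated after the projection.

The spherical cap model of \cite{GY} is itself covered by Theorem~\ref{det}. Let $Q$ project onto the span of its $q$ centroids. It is shown in \cite{GY} that, with high probability, the normalized columns of $(\Id-Q)X$ have restricted isometry constant $\delta_K\le1/2$ when $n-q\ge CK\log(ep/K)$. By \eqref{split}, Assumption~\ref{a1} then holds with $\alpha=3$ and a diagonal $\Sigma_0$.
\end{remark}

\begin{remark}
With unknown factors, the running time is polynomial only for fixed $q$. When $\Omega$ is diagonal, the method of \cite{KKMR24} is polynomial for all $q$, but its sample size is quadratic in $s$. That paper gives evidence that the quadratic cost is necessary for polynomial-time algorithms. Its hard covariances are the identity minus a sparse rank-one term, and these are diagonal plus rank $O(s)$. This suggests that one cannot have both the sample size of Theorem~\ref{main} and a running time polynomial in $q$.
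\end{remark}

Finally, the guarantees above are out of reach of any method that, like CRA, transforms the rows, rescales the columns, and then runs basis pursuit. The example uses near-duplicate columns, a familiar obstacle for the Lasso (see \cite{KKMR21,KKMR23}).

\begin{prop}
Let $p=2m$ and $n\le m$. Let $G_i,H_i$, $i\in[m]$, be independent standard Gaussian vectors in $\R^n$. For $0<\delta<1$ put $X_{2i-1}=G_i+\delta H_i$ and $X_{2i}=G_i-\delta H_i$, so that the rows of $X$ are Gaussian and MTP$_2$. Almost surely, the following holds for all small enough $\delta$. For every matrix $A$ with $n$ columns and all weights $w_j>0$, some $2$-sparse $\beta$ does not minimize $\sum_jw_j|z_j|$ subject to $AXz=AX\beta$.
\end{prop}

\begin{proof}
As $\delta\to0$, the columns $X_2,X_4,\dots,X_{2n}$ converge to a basis of $\R^n$. Hence there is a finite $R$ such that, for all small $\delta$, each $H_i$ equals $Xz$ for some $z$ with $\|z\|_1\le R$. Choose the pair $i$ that contains the largest weight $w_{\max}$, and let $\beta=(e_{2i-1}-e_{2i})/(2\delta)$. Then $X\beta=H_i$. The cost of $\beta$ is at least $w_{\max}/(2\delta)$, which exceeds $Rw_{\max}$ once $\delta<1/(2R)$.
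\end{proof}

\section{Log-Concave Predictors}\label{logconcave}

Outside the Gaussian case, MTP$_2$ no longer translates into a sign pattern of the inverse covariance, so \eqref{foster} is not available. We show that pairs still account for all cancellation, up to a polynomial in $s$, when the density is log-concave. This class contains, for instance, every density proportional to $\exp(-\sum_i\phi_i(x_i)-\sum_{i<j}\phi_{ij}(x_i-x_j))$ with convex $\phi_i$ and $\phi_{ij}$, including hard order constraints.

We use the following standard facts. Marginals of MTP$_2$ densities are MTP$_2$ \cite{KR}. Log-concave densities are bounded, and their marginals are log-concave. A real log-concave variable $\zeta$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\mathbb P(\zeta\ge0)\ge1/e$ and $\E\zeta^4\le C$. For these see \cite[Section 5]{LV}, which also contains estimates of the following type.

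\begin{lem}\label{level}
Let $x\in\R^s$ have mean zero, covariance $\Sigma$, and a log-concave density $g$. Put $M=\sup g$ and $V=\log(M/g)\in[0,\infty]$.
\begin{enumerate}[(i)]
\item If $\|v\|_{\Sigma^{-1}}\le1/10$, then $V(v)\le5s$.
\item If $V(v)\le t$ and $t\ge s$, then $\|v\|_{\Sigma^{-1}}\le4t$.
\end{enumerate}
\end{lem}

\begin{proof}
After a linear change of variables, $\Sigma=\Id$. For every $a$, log-concavity gives
\[
\sqrt{g(a)}\int\sqrt{g(z)}\,dz\le\int g\Big(\frac{a+z}2\Big)dz=2^s .
\]
Thus $\E e^{V(x)/2}\le2^s$, and $\mathbb P(V(x)>5s)\le(2e^{-5/2})^s<1/4$. Suppose that $\|v\|\le1/10$ and that $v$ lies outside the convex set $\{V\le5s\}$. Then some unit vector $\nu$ satisfies $\langle\nu,z\rangle\le1/10$ on this set. But $\mathbb P(\langle\nu,x\rangle>1/10)\ge1/e-1/10>1/4$, a contradiction. This proves (i).

For (ii), put $\tau=1/(2t)$. For every $z$,
\[
g\big((1-\tau)z+\tau v\big)\ge g(z)^{1-\tau}g(v)^\tau\ge g(z)\big(g(v)/M\big)^\tau\ge e^{-1/2}g(z).
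\]
Also $(1-\tau)^s\ge1/2$. So the density of $x'=(1-\tau)x+\tau v$ is at most $2e^{1/2}g\le4g$. Taking $\nu=v/\|v\|$, we get
\[
\tau^2\|v\|^2\le\E\langle\nu,x'\rangle^2\le4\,\E\langle\nu,x\rangle^2=4 . \qedhere
\]
\end{proof}

The next proof is a quantitative form of the fact that a sublattice of $\R^s$ is determined by its projections on pairs of coordinates \cite{BP}.

\begin{thm}\label{pairs}
Let $x\in\R^p$ have mean zero, covariance $\Sigma$, and a log-concave MTP$_2$ density. Every $s$-sparse $\beta$ is a finite sum $\sum_eb_e$ of $2$-sparse vectors with
\[
\sum_e\|b_e\|_\Sigma\le200\,s^3\,\|\beta\|_\Sigma .
\]
\end{thm}

\begin{proof}
The case $s=1$ is trivial. Passing to a marginal, we may assume $p=s\ge2$. The smallest possible value of $\sum_e\|b_e\|_\Sigma$ is a norm of $\beta$. The unit ball of the dual norm consists of the vectors $\varphi$ with
\begin{equation}\label{dual}
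\varphi_J^T(\Sigma_{JJ})^{-1}\varphi_J\le1\qquad\text{for all pairs }J .
\end{equation}
Since $\langle\varphi,\beta\rangle\le\|\varphi\|_{\Sigma^{-1}}\|\beta\|_\Sigma$, it suffices to show that \eqref{dual} implies $\|\varphi\|_{\Sigma^{-1}}\le200s^3$.

Put $\psi=\varphi/10$. For $J=\{i,j\}$ let $v^{ij}=\Sigma_{[s]J}(\Sigma_{JJ})^{-1}\psi_J$. This vector agrees with $\psi$ in coordinates $i$ and $j$, and $\|v^{ij}\|_{\Sigma^{-1}}\le1/10$ by \eqref{dual}. By Lemma~\ref{level}(i), $V(v^{ij})\le5s$. The vector $\bigwedge_{j\ne i}v^{ij}$ equals $\psi$ in coordinate $i$ and is at most $\psi$ in every other coordinate. Hence
\[
\psi=\bigvee_i\bigwedge_{j\ne i}v^{ij}.
\]
The MTP$_2$ property says that $V(a\wedge b)+V(a\vee b)\le V(a)+V(b)$. As $V\ge0$, each of the two terms on the left is at most $V(a)+V(b)$. Therefore
\[
V(\psi)\le\sum_i\sum_{j\ne i}V(v^{ij})\le5s^3 ,
\]
and Lemma~\ref{level}(ii) gives $\|\psi\|_{\Sigma^{-1}}\le20s^3$.
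\end{proof}

To turn this into an estimator, define
\[
\mathcal N(b):=\min\Big\{\sum_J\|Xb^{(J)}\|:\ b=\sum_Jb^{(J)},\ \mathrm{supp}(b^{(J)})\subseteq J\Big\},
\]
where $J$ runs over all pairs in $[p]$. Let $\tilde\beta$ minimize
\[
\|y-Xb\|^2+2\lambda\,\mathcal N(b),\qquad\lambda=\sigma\sqrt{6\log p}.
\]
This is a group Lasso with overlapping groups \cite{JOV}. It is a convex program in $O(p^2)$ variables.

\begin{thm}\label{lc}
Consider Problem~\eqref{prob} with $p\ge2$. Suppose that the rows of $X$ are i.i.d.\ with mean zero, covariance $\Sigma$, and a log-concave MTP$_2$ density. Let $u\sim N(0,\sigma^2\Id)$ be independent of $X$. For each $s$-sparse $\beta$, with probability at least $1-1/p-C/n$,
\[
\frac1n\|X(\tilde\beta-\beta)\|^2\le C\sigma\,\|\beta\|_\Sigma\,s^3\sqrt{\frac{\log p}n}.
\]
\end{thm}

\begin{proof}
For a pair $J$ we have $\mathbb P(\|\Pi_Ju\|>\lambda)\le e^{-\lambda^2/(2\sigma^2)}=p^{-3}$. So with probability at least $1-1/p$, the bound $|\langle u,Xb\rangle|\le\lambda\mathcal N(b)$ holds for all $b$. Comparing the objective at $\tilde\beta$ and at $\beta$ then gives
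\[
\|X(\tilde\beta-\beta)\|^2\le2\langle u,X(\tilde\beta-\beta)\rangle+2\lambda\mathcal N(\beta)-2\lambda\mathcal N(\tilde\beta)\le4\lambda\,\mathcal N(\beta).
\]
Take non-zero vectors $b_e$ as in Theorem~\ref{pairs}, and put $a=\sum_e\|b_e\|_\Sigma$. For the $i$th row $x_i$ of $X$, let $\zeta_i=\sum_e\langle b_e,x_i\rangle^2/\|b_e\|_\Sigma$. Then $\E\zeta_i=a$. The fourth moment bound and Minkowski's inequality give $\E\zeta_i^2\le Ca^2$. By Chebyshev's inequality, $\sum_i\zeta_i\le2na$ with probability at least $1-C/n$. On this event, by Cauchy--Schwarz,
\[
\mathcal N(\beta)\le\sum_e\|Xb_e\|\le\Big(a\sum_i\zeta_i\Big)^{1/2}\le200\sqrt{2n}\,s^3\|\beta\|_\Sigma . \qedhere
\]
\end{proof}

\begin{remark}
The quantity $\|\beta\|_\Sigma$ is the standard deviation of the signal. The usual slow rate of the Lasso has $\sum_j|\beta_j|\Sigma_{jj}^{1/2}$ in place of $s^3\|\beta\|_\Sigma$. That sum can be arbitrarily larger, even for $s=2$.
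\end{remark}

\begin{remark}
Log-concavity cannot be dropped from Theorem~\ref{pairs}. Let $\zeta$ be uniform on $[-1,1]$, and add independent $N(0,\delta^2)$ noise to each coordinate of $(\zeta,\zeta^3,\zeta+\zeta^3)$. The three functions of $\zeta$ are increasing, so the joint density with $\zeta$ is MTP$_2$, and hence so is the resulting vector. For $\beta=(1,1,-1)$ we have $\|\beta\|_\Sigma=\sqrt3\,\delta$, while the covariance of each pair stays nonsingular as $\delta\to0$.
\end{remark}

\section{Conclusions and Future Work}

For Gaussian predictors with a walk-summable covariance, and in particular for positively dependent ones, high correlation creates no gap in the worst-case prediction rate between polynomial-time estimation and exhaustive search. The clusters need not be few, separated or known. It is enough to select columns two at a time. A fixed number of arbitrary hidden factors can be absorbed by exchanging larger blocks.

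Two questions remain open. For log-concave MTP$_2$ predictors we have proved only a slow in-sample rate, and we do not know whether the rate of Theorem~\ref{main} holds there. We also do not know whether Theorem~\ref{pairs} has an analogue, polynomial in $s$, for binary MTP$_2$ predictors such as the spins of a ferromagnet at low temperature.

\end{document}
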